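\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\z}{\zeta}
\newcommand{\ip}[2]{\big( {#1} \mid {#2} \big)}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\jump}[1]{[\![{#1}]\!]}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ML}{ML}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
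\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stabilisation of Euler-Bernoulli Beams by Scalar Joint Dampers]{A Sharp Threshold for the Stabilisation of Serially Connected Euler-Bernoulli Beams by Scalar Joint Dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93D23, 93D15, 35B35, 74K10, 11J71}
\keywords{Euler-Bernoulli beam, serially connected beams, dissipative joints, exponential stabilisation, frequency domain method, lonely runner problem.}

\begin{abstract}
We study chains of Euler-Bernoulli beams with positive, piecewise Lipschitz parameters and conservative ends, damped only by scalar dampers at interior points. We characterise when the energy decays uniformly exponentially up to finitely many modes. Each jump of the parameters carries an explicit angle. If these angles add up to less than $\pi/2$, one suitably chosen damper achieves such decay. If they add up to at least $\pi/2$ and the optical lengths of the beams are rationally independent, then no single damper does, whatever its position, type and gain. This already happens for three homogeneous beams with monotone parameters. For a family of chains with several dampers, the corresponding threshold is determined by the lonely runner constant.
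\end{abstract}

\maketitle

\section{Introduction}

Long flexible structures are often assembled from segments of different materials or cross sections. A standard model for their vibrations is the chain of Euler-Bernoulli beams
\[
 \rho(\z)\,\omega_{tt}(t,\z) + (EI\,\omega_{\z\z})_{\z\z}(t,\z) = 0,
 \qquad t \geq 0,\ \z \in (l^{j-1},l^j),\ j = 1,\ldots,m,
\]
with joints $0 = l^0 < l^1 < \ldots < l^m = L$, mass per unit length $\rho$ and flexural rigidity $EI$. Two ways of damping such a chain have been studied since the 1980s.
\begin{enumerate}
 \item \emph{A damper at one end.} Chen, Delfour, Krall and Payre \cite{CDKP} proved uniform exponential energy decay for piecewise constant parameters with monotone jumps. Augner \cite{Augner} extended this to piecewise Lipschitz parameters and dynamic controllers. His monotonicity condition reads
 \begin{equation}
  \rho(l^j-) \leq \rho(l^j+), \qquad EI(l^j-) \geq EI(l^j+), \qquad j = 1,\ldots,m-1.
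  \tag{\textbf{M}}\label{M}
 \end{equation}
 \item \emph{A damper at a joint.} Dissipative joints between identical homogeneous beams were analysed in \cite{CKRWWC}, see also \cite{GuoChan}. For one scalar damper, Rebarber \cite{Rebarber} and Ammari and Tucsnak \cite{AT} determined the positions $\xi$ which give exponential decay. For suitable end conditions these form a dense set of rational multiples of $L$. With a force and a moment damper at the same point, every position works for a pinned homogeneous beam \cite{Ammari}.
\end{enumerate}
The theorems of \cite{Augner} admit dampers at the joints, but they draw the decay from the damped end. This raises two questions. Can the damped end be dispensed with? And does the second group of results carry over to inhomogeneous chains, as the first one does? The introduction of \cite{Augner} also asks whether inhomogeneity affects stability at all. It refers to an example of Engel \cite{Engel}, and notes that this example is not a beam.

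In this article we answer these questions for scalar dampers, i.e.\ dampers with one input and one output. We keep the regularity hypothesis of \cite{Augner} throughout, and we do not assume \eqref{M}.

\begin{assumption}[Regularity of the parameters]
\label{R}
On each interval $(l^{j-1},l^j)$, the functions $\rho$ and $EI$ are Lipschitz continuous and uniformly positive.
\end{assumption}

The answer involves the \emph{optical length} $d_j$ of the $j$-th beam and two numbers measuring the step at $l^j$,
\begin{equation}
 d_j := \int_{l^{j-1}}^{l^j} \Big(\frac{\rho}{EI}\Big)^{1/4} \dd\z,
 \qquad
 \sigma_j := \tfrac14 \jump{\log (\rho\, EI)}_j,
 \qquad
 \tau_j := \tfrac18 \jump{\log (\rho/EI)}_j,
\end{equation}
where $\jump{f}_j := f(l^j+) - f(l^j-)$. We define the \emph{step angle} $\chi_j \in [0,\pi/2)$ and the \emph{total angle} $\Psi$ by
\begin{equation}
 \cos \chi_j = \frac{2\cosh\sigma_j \cosh\tau_j}{2\cosh^2\tau_j + \sinh^2\sigma_j},
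 \qquad
 \Psi := \sum_{j=1}^{m-1} \chi_j .
 \label{eq:angle}
\end{equation}
The angle $\chi_j$ vanishes exactly when $\rho$ and $EI$ are continuous at $l^j$. We call the system \emph{essentially exponentially stable} if it is uniformly exponentially stable after removal of finitely many modes. Uniform exponential stability is equivalent to this property together with asymptotic stability. For conservative ends, our results are the following.
\begin{enumerate}
 \item For any number of scalar dampers, we give a necessary and sufficient condition for essential exponential stability (Theorem \ref{thm:criterion}). It always fails if the dampers cut the chain into spans of rationally independent optical lengths (Theorem \ref{thm:box}). So the damped end in \cite{Augner} cannot be omitted in general, even if every joint carries a scalar damper.
 \item If $\Psi < \pi/2$, one damper of suitable type and position gives essential exponential stability. Now let $d_1,\ldots,d_m$ be rationally independent. Then one step of any size makes the set of such positions discrete in $(0,L)$, and \emph{for $\Psi \geq \pi/2$ this set is empty} (Theorem \ref{thm:one}). Two dampers always suffice (Proposition \ref{prop:two}).
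 \item Take three beams with $\rho = 1, b, b^2$, where $b \geq 1$, and $EI = 1/\rho$, with a pinned end, a shear hinge end and rationally independent optical lengths. This chain satisfies \eqref{M}. One scalar damper can make it uniformly exponentially stable if and only if $b < 17 + 12\sqrt2$ (Theorem \ref{thm:three}).
 \item Take $n$ spans with one step of angle $\chi$ each, separated by alternating moment and force dampers. If $\chi < \frac{\pi}{2}\cdot\frac{n-1}{n+1}$, there are optical span lengths which give essential exponential stability wherever the steps lie. This bound is optimal if and only if the lonely runner conjecture holds for $n+1$ runners (Theorem \ref{thm:runner}).
\end{enumerate}
We are not aware of an earlier description of the stabilising positions for chains with steps away from the damper. The characterisations of exponential stability in \cite{TW}, \cite{KW} concern port-Hamiltonian systems of first order and do not cover Euler-Bernoulli beams.

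As in \cite{Augner}, we use the frequency domain method. Several other ingredients are classical as well. Lemma \ref{lem:beam} is a form of Birkhoff's asymptotics, cf.\ \cite{Naimark}. The number $\cos^2\chi_j$ is the transmission coefficient of a bending wave at a change of cross section \cite{CHP}. Replacing high frequencies by points of a torus is familiar from difference equations \cite{AH} and quantum graphs \cite{BG}. The locked joint, which we use as a comparison problem for moment dampers, appears as the zero dynamics in \cite{Rebarber}.

Section \ref{sec:wp} introduces the dampers and the semigroup. In Section \ref{sec:stab} we prove the general criterion, and in Section \ref{sec:place} we apply it to the placement of dampers. Section \ref{sec:concl} contains some closing comments.

\section{Well-posedness}
\label{sec:wp}

Our state is $x = (v,M)$, with velocity $v = \omega_t$ and bending moment $M = EI\,\omega_{\z\z}$. We equip $X = L_2(0,L;\C^2)$ with the energy norm, and let $\fA$ act on pairs which are of class $H^2$ on each beam:
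\[
 \norm{x}_X^2 = \int_0^L \rho \abs{v}^2 + \frac{\abs{M}^2}{EI} \dd\z,
 \qquad
 \fA x = \big( -M''/\rho,\ EI\, v'' \big).
\]
The beam equations then read $\dot x = \fA x$.

\begin{dfntn}[Ends and joints]
Each end of the chain is \emph{pinned} ($v = M = 0$), a \emph{shear hinge} ($v' = M' = 0$), \emph{clamped} ($v = v' = 0$) or \emph{free} ($M = M' = 0$). At an \emph{undamped} joint, $v, v', M, M'$ are continuous. At a joint $l^j$ with a \emph{damper of type} $a \in \{1,2,3,4\}$, only the quantity occurring in $\fB^j$ may jump, where
\[
 \begin{array}{c|cccc}
  a & 1 & 2 & 3 & 4 \\ \hline
  \fC^j x & v(l^j) & v'(l^j) & M(l^j) & M'(l^j) \\
  \fB^j x & \jump{M'}_j & -\jump{M}_j & -\jump{v'}_j & \jump{v}_j
 \end{array}
\]
We write $D(\fA_0)$ for the space of all $x$ of class $H^2$ on each beam which satisfy these end and continuity conditions. The number of dampers is $N \geq 1$, and $\fB x, \fC x \in \C^N$ collect the values $\fB^j x$, $\fC^j x$.
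\end{dfntn}

Type 1 is a force damper and type 2 a moment damper. Integration by parts gives
\begin{equation}
 \ip{\fA x}{\phi}_X + \ip{x}{\fA \phi}_X = \ip{\fB x}{\fC \phi} + \ip{\fC x}{\fB \phi},
 \qquad x, \phi \in D(\fA_0).
 \label{eq:green}
\end{equation}

\begin{assumption}[Strictly passive controllers]
\label{ass:c}
Each damper is a finite-dimensional system with real coefficients,
\[
 \dot x_c^j = A_c^j x_c^j + B_c^j\, \fC^j x, \qquad \fB^j x = - \big(C_c^j x_c^j + D_c^j\, \fC^j x\big),
\]
and there is $\kappa > 0$ such that, for all states $x_c^j$ and all $u \in \C$,
\[
 \Re \ip{A_c^j x_c^j + B_c^j u}{x_c^j} \leq \Re \big( (C_c^j x_c^j + D_c^j u)\, \overline u \big) - \kappa \abs{u}^2 .
\]
\end{assumption}

This includes the \emph{static} dampers $\fB^j x = - D_c^j\, \fC^j x$ with gain $D_c^j > 0$. They are exactly the joints in condition (I) of \cite{Augner} whose feedback matrix is diagonal of rank one. We combine the controllers into one block diagonal system with state space $X_c$, and define on $\cX = X \times X_c$
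\[
 \cA (x,x_c) = (\fA x,\ A_c x_c + B_c \fC x),
 \qquad
 D(\cA) = \{ (x,x_c) \in D(\fA_0) \times X_c : \fB x = -(C_c x_c + D_c \fC x) \}.
\]

\begin{prpstn}[Well-posedness]
The operator $\cA$ has compact resolvent, generates a contraction semigroup $(\mathcal T(t))_{t \geq 0}$, and satisfies
\begin{equation}
 \Re \ip{\cA \hat x}{\hat x}_{\cX} \leq - \kappa \abs{\fC x}^2, \qquad \hat x = (x,x_c) \in D(\cA).
 \label{eq:diss}
\end{equation}
\end{prpstn}

\textbf{Proof.}
This is known, cf.\ \cite[Section 2]{Augner}, and the argument is short. Inequality \eqref{eq:diss} follows from \eqref{eq:green} and Assumption \ref{ass:c}. After solving the differential equation on each beam, $(1-\cA)\hat x = \hat f$ becomes a square linear system of size $4m + \dim X_c$. It is injective by \eqref{eq:diss}, hence solvable. The Lumer-Phillips Theorem and the compactness of the embedding $H^2 \subseteq L_2$ give the claim. \qed

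\begin{dfntn}[Essential exponential stability]
The system is \emph{essentially exponentially stable} if $\cX$ is the direct sum of two closed invariant subspaces, of which the first is finite-dimensional, and the semigroup is uniformly exponentially stable on the second.
\end{dfntn}

\begin{lmm}
\label{lem:ees}
The system is essentially exponentially stable if and only if $(\ii k^2 - \cA)^{-1}$ exists and is uniformly bounded for all large $k > 0$. In that case, uniform exponential stability, asymptotic stability and the absence of eigenvalues on $\ii\R$ are equivalent.
\end{lmm}

\textbf{Proof.}
The resolvent bound is clearly necessary. Suppose that it holds. By complex conjugation it also holds at $-\ii k^2$. Hence the eigenvectors for eigenvalues on $\ii\R$ span a finite-dimensional space $\cX_0$. Since $\mathcal T(t)$ is a contraction, they are eigenvectors of $\mathcal T(t)^*$ as well, so $\cX_0^\perp$ is invariant. On $\cX_0^\perp$ the resolvent exists and is bounded on all of $\ii\R$. By the Gearhart-Pr\"uss-Huang Theorem, see \cite[Section V.1]{EN}, a contraction semigroup on a Hilbert space with this property is uniformly exponentially stable. Each of the last three properties means that $\cX_0 = \{0\}$. \qed

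\section{Stability properties}
\label{sec:stab}

We first describe the solutions of $(\ii k^2 - \fA)x = f$ for large $k$. Put
\[
 y := \big( v,\ v'/k,\ \ii M,\ \ii M'/k \big).
\]
A damper of type $a$ observes $y_a$ and allows $y_{5-a}$ to jump. On each beam,
\begin{equation}
 y_1' = k y_2, \qquad y_2' = \frac{k}{EI}\, y_3 - \frac{f_2}{k\,EI}, \qquad y_3' = k y_4, \qquad y_4' = k\rho\, y_1 + \frac{\ii \rho f_1}{k}.
 \label{eq:y}
\end{equation}
With $\nu = (\rho/EI)^{1/4}$ and $Z = (\rho\,EI)^{1/2}$, we substitute
\[
 y = \Lambda u, \qquad \Lambda := \diag\big( (Z\nu)^{-1/2},\ (\nu/Z)^{1/2},\ (Z/\nu)^{1/2},\ (Z\nu)^{1/2} \big),
\]
and use the coordinate $s = \int_{l^{j-1}}^\z \nu \in [0,d_j]$ on the $j$-th beam. This gives
\begin{equation}
 \frac{\mathrm du}{\mathrm ds} = k S u + F u + g,
 \qquad S u = (u_2,u_3,u_4,u_1),
 \qquad \norm{g}_{L_1} \leq \frac Ck \norm{f}_X .
 \label{eq:u}
\end{equation}
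Here $F = -\Lambda^{-1}\, \mathrm d\Lambda/\mathrm ds$ is bounded, real and diagonal, and $\tr F = 0$ because $\det \Lambda = 1$. Constants $C$ never depend on $k$.

Every vector in $\C^4$ can be written in a unique way as
\[
 U(w,\alpha,\gamma) := (w_1,w_2,-w_1,-w_2) + \alpha\,(1,-1,1,-1) + \gamma\,(1,1,1,1),
 \qquad w \in \C^2,\ \alpha,\gamma \in \C.
\]
The coordinate $w$ describes the oscillating waves, and $\alpha$, $\gamma$ describe the boundary layers. We define the \emph{data} $c^j = (w^j,\alpha^j,\gamma^j)$ of a solution on the $j$-th beam to be the $w$- and $\alpha$-coordinates of $u(0)$ and the $\gamma$-coordinate of $u(d_j)$. Finally, let
\[
 \ev(\varphi) = \begin{pmatrix} \sin\varphi \\ \cos\varphi \end{pmatrix},
 \qquad
 R(z) = \begin{pmatrix} \cos z & \sin z \\ -\sin z & \cos z \end{pmatrix},
 \qquad\text{so that}\quad R(z)\ev(\varphi) = \ev(\varphi + z).
\]

\begin{lmm}[A single beam]
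\label{lem:beam}
For all large $k$, all $c^j \in \C^4$ and all $g \in L_1$, equation \eqref{eq:u} has exactly one solution with data $c^j$. It satisfies
\[
 \norm{u - u^0}_\infty \leq \eta(k) \abs{c^j} + C \norm{g}_{L_1},
 \qquad
 u^0(s) := U\big( R(ks) w^j,\ \ee^{-ks}\alpha^j,\ \ee^{-k(d_j - s)}\gamma^j \big),
\]
where $\eta(k) \to 0$ as $k \to \infty$. For $g = 0$ and real data, $u$ is real and depends continuously on $k$.
\end{lmm}

\textbf{Proof.}
We work in the orthonormal eigenbasis $\frac12(1,\lambda,\lambda^2,\lambda^3)$, $\lambda^4 = 1$, of $S$. In this basis the diagonal entries of $F$ equal $\frac14 \tr F = 0$. Let $s_\lambda = d_j$ for $\lambda = 1$ and $s_\lambda = 0$ otherwise, and set
\[
 (\mathcal G h)_\lambda(s) = \int_{s_\lambda}^s \ee^{k\lambda(s-r)} h_\lambda(r) \dd r, \qquad K = \mathcal G F .
\]
The kernel of $\mathcal G$ has modulus at most one, and our problem is equivalent to $u = u^0 + \mathcal G g + K u$.

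Up to sign, the kernel of $\mathcal G F \mathcal G$ and the coefficients of the map $c^j \mapsto (K u^0)(s)$ consist of integrals
\[
 \int_J \ee^{k\lambda(s-r) + k\mu(r-s')} F_{\lambda\mu}(r) \dd r, \qquad \lambda \neq \mu,
\]
over intervals $J$ on which the exponential has modulus at most one. If $F_{\lambda\mu}$ is of class $C^1$, integration by parts shows that they are $O(1/k)$, uniformly in $s$, $s'$ and $J$. By approximation in $L_1$, they tend to zero uniformly in general.

Thus $\norm{K^2} \to 0$ on $C([0,d_j];\C^4)$, and $\norm{K u^0}_\infty = o(1) \abs{c^j}$. Hence $(I-K)^{-1} = (I+K)(I-K^2)^{-1}$ is uniformly bounded for large $k$. The estimate follows from $u - u^0 = (I-K)^{-1}(K u^0 + \mathcal G g)$. This formula also gives continuity in $k$, and uniqueness shows that $u$ is real for real data and $g = 0$. \qed

\medskip
For $c = (c^1,\ldots,c^m) \in \C^{4m}$ and $z \in \R^m$, we define the \emph{model traces}
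\[
 Y_{j-1}^+ = \Lambda(l^{j-1}+)\, U(w^j,\alpha^j,0),
 \qquad
 Y_j^- = \Lambda(l^j-)\, U(R(z_j)w^j,0,\gamma^j).
\]
Let $d = (d_1,\ldots,d_m)$. If $(\ii k^2 - \fA)x = f$ and $x$ has data $c$, then Lemma \ref{lem:beam} gives, with $z = kd$,
\begin{equation}
 \abs{y(l^j\pm) - Y_j^\pm} \leq C \big( \eta(k) \abs c + \norm f_X / k \big),
 \qquad
 \norm x_X \leq C \big( \abs c + \norm f_X / k \big).
 \label{eq:traces}
\end{equation}
Since $u_1^0 - u_3^0$ is twice the first component of $R(ks)w^j$, we also have
\begin{equation}
 \norm x_X \geq C^{-1} \abs{w^1} - C \eta(k) \abs c \qquad \text{if } f = 0.
 \label{eq:lower}
\end{equation}

Next we solve the end and joint conditions for the model traces. At the point $l^j$ we abbreviate $w = R(z_j)w^j$, $\gamma = \gamma^j$, $w^+ = w^{j+1}$ and $\alpha = \alpha^{j+1}$.

\begin{lmm}[Ends and joints]
\label{lem:joint}
For real data the following holds.
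\begin{enumerate}
 \item The conditions at the left end say that $w^+ \in \R\,\ev(\varphi_0^+)$ and that $\alpha$ is a fixed linear function of $w^+$. Those at the right end say that $w \in \R\,\ev(\varphi_m^-)$ and that $\gamma$ is a fixed linear function of $w$. The angles are
 \[
  \begin{array}{c|ccc}
   & \text{pinned} & \text{shear hinge} & \text{clamped or free} \\ \hline
   \varphi_0^+ & 0 & \pi/2 & -\pi/4 \\
   \varphi_m^- & 0 & \pi/2 & \pi/4
  \end{array}
 \]
 \item The condition $Y_j^- = Y_j^+$ says that $w^+ = T_j w$ and that $\alpha,\gamma$ are fixed linear functions of $w$. The matrix $T_j$ is symmetric and positive definite, with $\det T_j = 1$. Write $T_j \ev(\varphi)$ as a positive multiple of $\ev(G_j(\varphi))$ with $\abs{G_j(\varphi) - \varphi} < \pi/2$. Then $G_j(\varphi) - \varphi$ is continuous and $\pi$-periodic, with range $[-\chi_j,\chi_j]$.
 \item Suppose that $Y_j^- = Y_j^+$ at a damper of type $a$. There is an angle $\varphi_j^-$ such that $(Y_j^-)_a = 0$ if and only if $w \in \R\,\ev(\varphi_j^-)$. We put $\varphi_j^+ := G_j(\varphi_j^-)$. If $\sigma_j = 0$, we may take $\varphi_j^\pm = 0$ for $a \in \{1,3\}$ and $\varphi_j^\pm = \pi/2$ for $a \in \{2,4\}$.
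 \item For $a \in \{2,4\}$, consider the conditions of a \emph{locked joint}: $(Y_j^-)_a = 0$, and $(Y_j^-)_i = (Y_j^+)_i$ for $i \neq 5-a$. They say that $w^+ = \tilde T_j w$, with $\det \tilde T_j = 1$, and that $\alpha,\gamma$ are fixed linear functions of $w$.
\end{enumerate}
\end{lmm}

\textbf{Proof.}
(1) The four end conditions annihilate the components $\{1,3\}$, $\{2,4\}$, $\{1,2\}$ and $\{3,4\}$, respectively, of $U(w^+,\alpha,0)$ or of $U(w,0,\gamma)$. The table can be read off from this.

(2) We drop the index of $\sigma_j$ and $\tau_j$. The four equations are
\begin{equation}
\begin{aligned}
 w_1^+ + \alpha &= \ee^{\sigma+\tau}(w_1 + \gamma), &\qquad
 w_2^+ - \alpha &= \ee^{\sigma-\tau}(w_2 + \gamma), \\
 -w_1^+ + \alpha &= \ee^{-\sigma+\tau}(-w_1 + \gamma), &
 -w_2^+ - \alpha &= \ee^{-\sigma-\tau}(-w_2 + \gamma).
\end{aligned}
\label{eq:four}
\end{equation}
Adding the equations in each column gives
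\[
 \alpha = \ee^\tau (w_1 \sinh\sigma + \gamma\cosh\sigma) = -\ee^{-\tau}(w_2\sinh\sigma + \gamma\cosh\sigma),
\]
and therefore
\begin{equation}
 \gamma = - \tanh\sigma\ \frac{\ee^\tau w_1 + \ee^{-\tau} w_2}{2\cosh\tau}.
 \label{eq:gamma}
\end{equation}
Subtracting them gives $w_1^+ = \ee^\tau(w_1\cosh\sigma + \gamma\sinh\sigma)$ and $w_2^+ = \ee^{-\tau}(w_2\cosh\sigma + \gamma\sinh\sigma)$. Hence
\[
 T_j = \cosh\sigma \begin{pmatrix} \ee^\tau & 0 \\ 0 & \ee^{-\tau} \end{pmatrix}
  - \frac{\sinh^2\sigma}{2\cosh\sigma\cosh\tau} \begin{pmatrix} \ee^{2\tau} & 1 \\ 1 & \ee^{-2\tau} \end{pmatrix},
\]
so that
\[
 \det T_j = \cosh^2\sigma - \sinh^2\sigma = 1,
 \qquad
 \tr T_j = \frac{2\cosh^2\tau + \sinh^2\sigma}{\cosh\sigma\cosh\tau} > 0.
\]
Thus $T_j$ has eigenvalues $\mu \geq 1$ and $\mu^{-1}$, and $\cos\chi_j = 2/(\mu + \mu^{-1})$ by \eqref{eq:angle}. Let $\ev(\varphi_*)$ be an eigenvector for $\mu$. For $\varphi = \varphi_* + r$ we have
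\[
 \tan\big(G_j(\varphi) - \varphi\big) = - \frac{(\mu - \mu^{-1}) \sin r\cos r}{\mu\cos^2 r + \mu^{-1}\sin^2 r}.
\]
The denominator is at least $2\abs{\sin r\cos r}$, with equality for $\tan r = \pm\mu$. So the extreme values of this expression are $\pm\frac12(\mu - \mu^{-1}) = \pm\tan\chi_j$.

(3) For $a = 1,2,3,4$, the condition is the vanishing of $w_1 + \gamma$, $w_2 + \gamma$, $-w_1 + \gamma$, $-w_2 + \gamma$, respectively. Both coefficients in \eqref{eq:gamma} have modulus less than one, so this is a non-zero linear function of $w$. For $\sigma = 0$ we have $\gamma = 0$, and $T_j$ is diagonal.

(4) For $a = 2$ we get $\gamma = -w_2$ and $\alpha = w_2^+$. The two remaining equations from \eqref{eq:four} become
\[
 w_2^+ = \ee^{-\sigma-\tau} w_2, \qquad w_1^+ + w_2^+ = \ee^{\sigma+\tau}(w_1 - w_2).
\]
For $a = 4$ we get $\gamma = w_2$, $\alpha = -w_2^+$ and
\[
 w_2^+ = \ee^{\sigma-\tau} w_2, \qquad w_1^+ + w_2^+ = \ee^{-\sigma+\tau}(w_1 - w_2).
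\]
Both maps $w \mapsto w^+$ are triangular with determinant one. \qed

\medskip
The dampers cut the chain into \emph{spans}, numbered $i = 0,\ldots,N$. Suppose that span $i$ consists of the beams $j',\ldots,j''$. Its optical length, angle and offset are
\[
 \ell_i := \sum_{j=j'}^{j''} d_j, \qquad
 \Psi_i := \sum_{j=j'}^{j''-1} \chi_j, \qquad
 \theta_i := \varphi_{j'-1}^+ - \varphi_{j''}^- .
\]
For $z \in \R^m$, we follow the direction of $w$ through the span and compare it with the direction required at the end. That is, we set
\[
 \varphi_{j'} = \varphi_{j'-1}^+ + z_{j'}, \qquad
 \varphi_{j+1} = G_j(\varphi_j) + z_{j+1} \quad (j' \leq j < j''), \qquad
 \Theta_i(z) := \varphi_{j''} - \varphi_{j''}^- .
\]
Let $\Sigma: \R^m \to \R^{N+1}$ sum the coordinates within each span, so that $\Sigma d = \ell$. Then
\begin{equation}
 \Theta(z) = \Sigma z + \theta + \psi(z),
 \qquad \psi_i(z) = \sum_{j=j'}^{j''-1} \big( G_j(\varphi_j) - \varphi_j \big).
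 \label{eq:Theta}
\end{equation}
The function $\psi_i$ is continuous, $\pi$-periodic in each variable, and depends only on $z_{j'},\ldots,z_{j''-1}$. These variables can be chosen one after another so that $\varphi_{j'},\ldots,\varphi_{j''-1}$ take any prescribed values. Hence
\begin{equation}
 \psi_i(\R^m) = [-\Psi_i,\Psi_i].
 \label{eq:range}
\end{equation}

For $h \in \R^n$, let
\[
 V(h) := \{ z \in \R^n : r \cdot z = 0 \text{ for all } r \in \Z^n \text{ with } r \cdot h = 0 \}.
\]
This is the smallest subspace which contains $h$ and is spanned by rational vectors. By Kronecker's Theorem, the limit points of $kh$ in $\R^n/2\pi\Z^n$, as the real number $k$ tends to $+\infty$, are exactly the classes of the points of $V(h)$.

\begin{thrm}[Characterisation of Essential Exponential Stability]
\label{thm:criterion}
Let Assumptions \ref{R} and \ref{ass:c} hold. The system is essentially exponentially stable if and only if
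\begin{equation}
 \Theta(z) \notin \pi\Z^{N+1} \qquad \text{for all } z \in V(d).
 \label{eq:criterion}
\end{equation}
It is uniformly exponentially stable if and only if it is asymptotically stable and \eqref{eq:criterion} holds.
\end{thrm}

\textbf{Proof.}
By Lemma \ref{lem:ees}, only the first statement needs a proof.

\emph{Step 1: Hidden states.} We call $c \neq 0$ a \emph{hidden state at} $z$ if its model traces satisfy the end conditions, $Y_j^- = Y_j^+$ at every joint, and $(Y_j^-)_a = 0$ at every damper, where $a$ is the type of that damper. These equations are real, so we may take $c$ real.

By Lemma \ref{lem:joint}(1) and (2), the left end and the continuity conditions determine $c$ from an arbitrary $w^1 \in \R\,\ev(\varphi_0^+)$. For $w^1 \neq 0$, the condition at the right end of span $0$ holds if and only if $\Theta_0(z) \in \pi\Z$. In that case $w$ enters span $1$ along the line $\R\,\ev(\varphi_j^+)$ of Lemma \ref{lem:joint}(3), and the argument repeats. Thus a hidden state at $z$ exists if and only if $\Theta(z) \in \pi\Z^{N+1}$.

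\emph{Step 2: Sufficiency.} Suppose that the system is not essentially exponentially stable. By Lemma \ref{lem:ees}, there are $k_n \to \infty$ and unit vectors $\hat x_n = (x_n,x_{c,n}) \in D(\cA)$ with
\[
 (f_n,f_{c,n}) := (\ii k_n^2 - \cA)\hat x_n \to 0.
\]
Then $\fC x_n \to 0$ by \eqref{eq:diss}. It follows that $x_{c,n} = (\ii k_n^2 - A_c)^{-1}(B_c\fC x_n + f_{c,n}) \to 0$, and so $\fB x_n \to 0$ and $\norm{x_n}_X \to 1$.

By \eqref{eq:traces}, the data $c_n$ of $x_n$ are bounded away from zero. After division by $\abs{c_n}$ we have $\abs{c_n} = 1$, and $f_n$, $\fB x_n$, $\fC x_n$ still tend to zero. Along a subsequence, $c_n \to c$ and $k_n d \to z \in V(d)$ modulo $2\pi\Z^m$. For $k \geq 1$, at a damper of type $a$ we have $\abs{y_a(l^j)} \leq \abs{\fC^j x}$ and $\abs{\jump y_j} \leq \abs{\fB^j x}$. So \eqref{eq:traces} shows that $c$ is a hidden state at $z$, and \eqref{eq:criterion} fails.

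\emph{Step 3: Nearly undamped modes.} Conversely, suppose that \eqref{eq:criterion} fails. Then there is a real hidden state $c^*$ with $\abs{c^*} = 1$ at some $z^* \in V(d)$. We construct $\beta_n \to \infty$ and $\phi_n \in D(\fA_0)$ with
\begin{equation}
 \fA\phi_n = \ii\beta_n\phi_n, \qquad \norm{\phi_n}_X = 1, \qquad \fB\phi_n \to 0, \qquad \fC\phi_n \to 0.
 \label{eq:modes}
\end{equation}
Since $\abs{v'} = k\abs{y_2}$ and $\abs{M'} = k\abs{y_4}$, it is not enough to satisfy the conditions on $y_2$ and $y_4$ approximately. We therefore impose the following \emph{reference conditions} exactly: the end conditions, continuity of $y$ at undamped joints and at dampers of type 1 or 3, and a locked joint at dampers of type 2 or 4.

These are $4m$ real linear conditions on the traces of $y$, with coefficients independent of $k$. For the solution of $\fA x = \ii k^2 x$ with data $c$, we write them as $\Gamma(k)c = 0$. For the model traces at $z$, we write them as $\Gamma_0(z)c = 0$. By Lemma \ref{lem:beam}, the square matrix $\Gamma(k)$ is real and continuous in $k$, and
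\begin{equation}
 \Gamma(k) - \Gamma_0(kd) \to 0 \qquad (k \to \infty).
 \label{eq:Gamma}
\end{equation}
We have $\Gamma_0(z^*)c^* = 0$. By Lemma \ref{lem:joint}, any vector in the kernel of $\Gamma_0(z^*)$ is determined by $w^1 \in \R\,\ev(\varphi_0^+)$. So this kernel is spanned by $c^*$, and $c^*$ has $w^1 \neq 0$.

We claim that $\det\Gamma_0(z^* + hd)$ changes sign at $h = 0$. By invertible row operations independent of $z$, we replace the conditions at each end and joint by their solved form from Lemma \ref{lem:joint}. Each $\alpha^j$ and each $\gamma^j$ then occurs in exactly one equation, with coefficient one. Eliminating these variables, and then $w^2,\ldots,w^m$, gives
\[
 \det\Gamma_0(z) = C_0 \det\big( P(z)\ev(\varphi_0^+),\ \ev(\varphi_m^-) \big),
 \qquad
 P(z) = R(z_m) \hat T_{m-1} R(z_{m-1}) \cdots \hat T_1 R(z_1),
\]
with a constant $C_0 \neq 0$. Here $\hat T_j = \tilde T_j$ at locked joints and $\hat T_j = T_j$ otherwise. Write $P(z)\ev(\varphi_0^+) = r(z)\,\ev(\Phi(z))$ with $r > 0$ and $\Phi$ continuous. All $\hat T_j$ preserve orientation, so $\Phi$ is strictly increasing in each variable. As $\det\Gamma_0(z) = C_0\, r(z) \sin(\Phi(z) - \varphi_m^-)$ vanishes at $z^*$ and all $d_j$ are positive, the claim follows.

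Choose $k_n \to \infty$ with $k_n d \to z^*$ modulo $2\pi\Z^m$. For each small $h > 0$, \eqref{eq:Gamma} shows that $\det\Gamma(k_n - h)$ and $\det\Gamma(k_n + h)$ have opposite signs for large $n$. So there are $k_n'$ with $k_n' - k_n \to 0$ and real unit vectors $c_n \in \ker\Gamma(k_n')$. Along a subsequence, and after a change of sign, $c_n \to c^*$.

Let $\beta_n = (k_n')^2$, and let $\phi_n \in D(\fA_0)$ be the solution with data $c_n$. We use \eqref{eq:traces} and the fact that $c^*$ is a hidden state. At a damper of type $a \in \{1,3\}$,
\[
 \fB^j\phi_n = 0, \qquad \abs{\fC^j\phi_n} = \abs{y_a(l^j)} \to 0.
\]
At a damper of type $a \in \{2,4\}$,
\[
 \fC^j\phi_n = 0, \qquad \abs{\fB^j\phi_n} = \abs{\jump{y_{5-a}}_j} \to 0.
\]
By \eqref{eq:lower}, $\norm{\phi_n}_X$ is bounded away from zero. Normalising gives \eqref{eq:modes}.

\emph{Step 4: Necessity.} Suppose that the system were nevertheless essentially exponentially stable. Then $(x_n,x_{c,n}) := (\ii\beta_n - \cA)^{-1}(\phi_n,0)$ would be bounded for large $n$. Hence $\fC x_n$ would be bounded by \eqref{eq:diss}, and $\fB x_n$ by the feedback law. But \eqref{eq:green} and \eqref{eq:modes} then give the contradiction
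\[
 1 = \ip{(\ii\beta_n - \fA)x_n}{\phi_n}_X = - \ip{\fB x_n}{\fC\phi_n} - \ip{\fC x_n}{\fB\phi_n} \to 0.
\]
This completes the proof. \qed

\begin{rmrk}[Nonlinear and time-dependent feedback]
Condition \eqref{eq:criterion} does not involve the controllers, and its failure obstructs other feedback laws as well. Let $x$ be any classical solution of $\dot x = \fA x$ with values in $D(\fA_0)$. Differentiating $\ee^{-\ii\beta_n t}\ip{x(t)}{\phi_n}_X$ and using \eqref{eq:green}, we obtain
\[
 \norm{x(T)}_X \geq \abs{\ip{x(0)}{\phi_n}_X} - \big( \abs{\fB\phi_n} + \abs{\fC\phi_n} \big) \int_0^T \abs{\fB x} + \abs{\fC x} \dd t .
\]
Suppose that a feedback law has classical solutions for a dense set of initial data, and that the integral is at most $C_T\norm{x(0)}_X$. By the energy balance, this bound holds for nonlinear or time-dependent gains which stay between two positive constants. Taking $x(0)$ close to $\phi_n$ shows that $\sup \norm{x(T)}_X/\norm{x(0)}_X \geq 1$ for every $T$.
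\end{rmrk}

\section{Placement of the dampers}
\label{sec:place}

Assumptions \ref{R} and \ref{ass:c} remain in force. We say that the undamped joints are in \emph{general position} if every integer relation $r \cdot d = 0$ has coefficients which are constant on each span. Equivalently, $V(d) = \Sigma^{-1}V(\ell)$. For given $\ell$, this holds for almost every $d$ with $\Sigma d = \ell$, because each of the countably many other relations defines a null set.

\begin{thrm}[Several Dampers]
\label{thm:box}
Let $Q = \prod_{i=0}^N [-\theta_i - \Psi_i,\ -\theta_i + \Psi_i]$.
\begin{enumerate}
 \item If $\ell_0,\ldots,\ell_N$ are rationally independent, the system is not essentially exponentially stable.
 \item If $V(\ell) + \pi\Z^{N+1}$ does not meet the box $Q$, the system is essentially exponentially stable.
 \item If the undamped joints are in general position, the condition in (2) is also necessary.
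\end{enumerate}
\end{thrm}

\textbf{Proof.}
We have $\Sigma V(d) = V(\ell)$. Indeed, $\Sigma V(d)$ contains $\ell$ and is spanned by rational vectors, and every integer relation for $\ell$ gives one for $d$.

(1) Here $V(\ell) = \R^{N+1}$, so $\Sigma$ has a linear right inverse $J: \R^{N+1} \to V(d)$. The continuous map $h \mapsto -\theta - \psi(Jh)$ sends $Q$ into itself. By Brouwer's Theorem it has a fixed point $h$. Then $\Theta(Jh) = 0$ by \eqref{eq:Theta}, and \eqref{eq:criterion} fails.

(2) If $z \in V(d)$ and $\Theta(z) \in \pi\Z^{N+1}$, then the point $-\theta - \psi(z) = \Sigma z - \Theta(z)$ lies in both sets.

(3) Suppose that $h + \theta + \psi^* \in \pi\Z^{N+1}$, where $h \in V(\ell)$ and $\abs{\psi_i^*} \leq \Psi_i$. By \eqref{eq:range}, we can choose all but the last variable of each span so that $\psi(z) = \psi^*$. We then choose the last variables so that $\Sigma z = h$. General position gives $z \in V(d)$, and \eqref{eq:criterion} fails. \qed

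\medskip
We come to the threshold for a single damper. Start from a chain without dampers, with optical lengths $d_1,\ldots,d_m$ and total angle $\Psi$. Attach one damper at a point $\xi \in (0,L)$, which becomes a joint if it was not one before. There are then two spans. If $\rho$ and $EI$ are continuous at $\xi$, their offsets are
\[
 \theta_0 = \varphi_{\mathrm{left}} - \varphi, \qquad \theta_1 = \varphi - \varphi_{\mathrm{right}}.
\]
Here $\varphi_{\mathrm{left}}$ and $\varphi_{\mathrm{right}}$ are the end angles in Lemma \ref{lem:joint}(1), while $\varphi = 0$ for types 1 and 3, and $\varphi = \pi/2$ for types 2 and 4.

\begin{thrm}[Sharp Threshold for One Damper]
\label{thm:one}
In this situation the following holds.
\begin{enumerate}
 \item If $\ell_0/\ell_1$ is irrational, the system is not essentially exponentially stable.
 \item Let $\ell_0/\ell_1 = p/q$ with coprime positive integers $p,q$. The system is essentially exponentially stable if
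 \begin{equation}
  q\,\Psi_0 + p\,\Psi_1 < \dist\big( q\theta_0 - p\theta_1,\ \pi\Z \big).
  \label{eq:one}
 \end{equation}
 If $d_1,\ldots,d_m$ are rationally independent, this condition is also necessary.
 \item If $\Psi < \pi/2$, there are a position and a type of damper for which the system is essentially exponentially stable.
 \item Let $d_1,\ldots,d_m$ be rationally independent. If $\Psi > 0$, the positions which give essential exponential stability have no accumulation point in $(0,L)$. If $\Psi \geq \pi/2$, then no position, type and controller gives essential exponential stability, and in particular none gives uniform exponential stability.
\end{enumerate}
\end{thrm}

\textbf{Proof.}
Part (1) is Theorem \ref{thm:box}(1).

(2) Since $p$ and $q$ are coprime, $V(\ell) + \pi\Z^2 = \{h : qh_0 - ph_1 \in \pi\Z\}$. The function $qh_0 - ph_1$ maps $Q$ onto the closed interval with centre $-(q\theta_0 - p\theta_1)$ and radius $q\Psi_0 + p\Psi_1$. So \eqref{eq:one} is the condition of Theorem \ref{thm:box}(2).

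Now let $d_1,\ldots,d_m$ be rationally independent. As $q\ell_0 = p\ell_1$, the point $\xi$ is none of the original joints. The $m+1$ new optical lengths span a space of dimension at least $m$ over $\Q$. Hence every relation among them is a multiple of $q\ell_0 - p\ell_1 = 0$. The undamped joints are thus in general position, and Theorem \ref{thm:box}(3) applies.

(3) Take $p = 1$ and $q$ so large that $\xi$ lies inside the first beam. The left-hand side of \eqref{eq:one} is then $\Psi$, and it suffices to arrange that $q\theta_0 - \theta_1 \equiv \pi/2$ modulo $\pi$.

If the left end is clamped or free, use type 1. Then $\theta_0 = -\pi/4$ and $\theta_1 \in \frac\pi4\Z$, so a suitable residue of $q$ modulo $4$ works. If neither end is clamped or free, choose the type so that $\theta_0 \equiv \pi/2$. Then $\theta_1 \in \frac\pi2\Z$, and a suitable parity of $q$ works. In the remaining case the right end is clamped or free. We then argue as in the first case, with $\theta_1 = -\pi/4$, $q = 1$ and $p$ large.

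(4) Suppose that the system is essentially exponentially stable. By (1) and the proof of (2), $\xi$ is not an original joint, so $\Psi_0 + \Psi_1 = \Psi$. By \eqref{eq:one},
\[
 \min\{p,q\}\ \Psi < \pi/2 .
\]
This is impossible for $\Psi \geq \pi/2$. For $\Psi > 0$ it bounds $\min\{p,q\}$, so each compact subset of $(0,\infty)$ contains only finitely many admissible ratios $p/q$. \qed

\medskip
For example, take a force damper on a single beam with a pinned left end and a shear hinge at the right. Then \eqref{eq:one} says that $p$ is odd. For a homogeneous beam this is the condition found in \cite{AT}, and it describes a dense set of positions.

In the following family of chains, the threshold is attained for uniform exponential stability itself.

\begin{thrm}[Three Homogeneous Beams]
\label{thm:three}
Let $m = 3$ and $b > 0$, and let $\rho = b^{j-1}$ and $EI = b^{1-j}$ on the $j$-th beam. Let the left end be pinned and the right end be a shear hinge. Assume that the numbers $d_j = b^{(j-1)/2}(l^j - l^{j-1})$ are rationally independent. Then the chain can be made uniformly exponentially stable by one scalar damper in $(0,L)$ if and only if
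\[
 \max\{b, 1/b\} < 17 + 12\sqrt2 .
\]
\end{thrm}

\textbf{Proof.}
Here $\sigma_j = 0$ and $\tau_j = \frac14\log b$, so $\cos\chi_j = 1/\cosh\tau_j$. Thus $\Psi < \pi/2$ if and only if $\cosh\tau_1 < \sqrt2$, that is, $\max\{b,1/b\} < (1+\sqrt2)^4 = 17 + 12\sqrt2$. Necessity now follows from Theorem \ref{thm:one}(4).

For $\Psi < \pi/2$, put a static damper of type 1 inside the first beam, with $p = 1$. As $\theta_0 = 0$ and $\theta_1 = -\pi/2$, condition \eqref{eq:one} holds. It remains to exclude eigenvalues on $\ii\R$. By \eqref{eq:diss}, an eigenvector for such an eigenvalue has $\fC x = \fB x = 0$, so $v,v',M,M'$ are continuous. For the eigenvalue $0$, the functions $v$ and $M$ are affine, and they vanish by the end conditions.

By conjugation, only eigenvalues $\ii k^2$ with $k > 0$ remain. Since $\rho = 1/EI$, \eqref{eq:y} shows that $h = y_1 + y_3$ satisfies $h'' = k^2\rho h$ and $h(0) = h'(L) = 0$. Testing with $\overline h$ gives $h = 0$. So $u = U(R(ks)w^j,0,0)$ on each beam, and the traces of $y$ are exactly the model traces at $z = kd$. The data of $x$ therefore form a hidden state, which contradicts \eqref{eq:criterion}. \qed

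\begin{rmrk}[The role of rational independence]
This hypothesis cannot be dropped from Theorem \ref{thm:one}(4) or Theorem \ref{thm:three}. In the latter, suppose instead that all $d_j$ are integer multiples of some $h < d_1$, and put a static damper of type 1 at $\ell_0 = h$. Then $V(d) = \R d$, and $\Theta_0(z) \in \pi\Z$ forces all $z_j \in \pi\Z$. The maps $G_j$ fix $\pi\Z$, so $\Theta_1(z) \equiv \pi/2$. By the argument above, this chain is uniformly exponentially stable for every $b$.
\end{rmrk}

\begin{rmrk}[Almost homogeneous chains]
Large steps are not needed. Let $L = 1$, $h_j = l^j - l^{j-1}$, and
\[
 \rho(\z) = \ee^{-7(\z - l^{j-1})}, \qquad EI(\z) = 1/\rho(\z), \qquad \z \in (l^{j-1},l^j).
\]
This chain satisfies \eqref{M}, and $d_j = \frac27(1 - \ee^{-7h_j/2})$. Choose $d$ proportional to a rationally independent vector in $[1,2]^m$, with the factor determined by $\sum_j h_j = 1$. Then $d_j \leq 2/m$, so $\max_j h_j \to 0$ as $m \to \infty$. Hence $\rho$ and $EI$ tend to $1$ uniformly, and their Lipschitz constants on the beams stay bounded. However,
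\[
 \Psi = \sum_{j=1}^{m-1} \arctan\sinh(7h_j/4) \to \frac74 > \frac\pi2 .
\]
So there are chains satisfying \eqref{M}, uniformly as close as we like to a homogeneous beam, which no single scalar damper in $(0,L)$ stabilises exponentially.
\end{rmrk}

The lower bound of two dampers in Theorem \ref{thm:one}(4) is attained.

\begin{prpstn}[Two dampers suffice]
\label{prop:two}
Every chain satisfying Assumption \ref{R} can be made essentially exponentially stable by two static scalar dampers. If the ends are clamped and free, or pinned and shear hinge, it can be made uniformly exponentially stable in this way.
\end{prpstn}

\textbf{Proof.}
Place the dampers inside the first beam, at optical distances $h$ and $2h$ from the left end. Let the first be of type 1. Choose type 1 or 2 for the second so that $\theta_0 - \theta_1 \notin \pi\Z$. On $V(d)$ we have $\Theta_0 - \Theta_1 = \theta_0 - \theta_1$, so \eqref{eq:criterion} holds.

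An eigenvector for an eigenvalue on $\ii\R$ is an eigenvector of the undamped chain whose component $v$ vanishes at the first damper. For the stated ends, $0$ is not an eigenvalue, because $v$ and $M$ would be affine.

The countably many eigenvalues $\ii k^2$, $k > 0$, of the undamped chain are simple, by the positivity argument also used in \cite{Augner}. Indeed, otherwise there would be a real eigenfunction $y$ with three components vanishing at $0$ and the fourth positive. Picard iteration in \eqref{eq:y} would make all four components positive at $L$, contrary to the end condition.

Moreover, $y_1$ has only finitely many zeros in the first beam. At an accumulation point of zeros, Rolle's Theorem and \eqref{eq:y} would give $y = 0$. So for all but countably many $h$ there is no eigenvalue on $\ii\R$, and Lemma \ref{lem:ees} applies. \qed

\medskip
This proof uses spans without steps. If every span contains a step, Theorem \ref{thm:box} asks for a line which misses a periodic array of boxes. This is a view-obstruction problem in the sense of Cusick \cite{Cusick}. For $\ell = (\ell_0,\ldots,\ell_{n-1}) \in (0,\infty)^n$, put
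\[
 \ML(\ell) := \sup_{s \in \R}\ \min_i\ \dist(s\ell_i,\Z),
 \qquad
 \delta_n := \inf_{\ell \in (0,\infty)^n} \ML(\ell).
\]
By Kronecker's Theorem, $\ML(\ell)$ is the maximum of $\min_i \dist(h_i,\Z)$ over $h \in V(\ell)$. Since $V(\ell)$ contains positive integer vectors, the infimum may be restricted to those. Dirichlet's approximation theorem gives $\ML(1,2,\ldots,n) \leq 1/(n+1)$. The lonely runner conjecture for $n+1$ runners \cite{Wills}, \cite{Cusick} states that $\delta_n = 1/(n+1)$.

Fix $n \geq 2$ and $\chi \in (0,\pi/2)$. An \emph{alternating chain} is a chain with the following properties.
\begin{itemize}
 \item It has $n$ spans, each consisting of two beams which meet in a step of angle $\chi$.
 \item Its $n-1$ dampers have the types $2,1,2,1,\ldots$, and $\rho$ and $EI$ are continuous at the dampers.
 \item Its left end is pinned. Its right end is pinned for even $n$ and a shear hinge for odd $n$.
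\end{itemize}
We call $\ell \in (0,\infty)^n$ \emph{robust} if every alternating chain with optical span lengths $\ell$ is essentially exponentially stable, wherever its steps lie.

\begin{thrm}[Alternating Dampers and Lonely Runners]
\label{thm:runner}
The vector $\ell$ is robust if and only if $\ML(\ell) < \frac12 - \frac\chi\pi$. Hence a robust vector exists if and only if
\[
 \chi < \pi\Big( \frac12 - \delta_n \Big).
\]
In particular, $(1,2,\ldots,n)$ is robust for $\chi < \frac\pi2 \cdot \frac{n-1}{n+1}$. The lonely runner conjecture for $n+1$ runners holds if and only if no vector is robust for $\chi = \frac\pi2 \cdot \frac{n-1}{n+1}$.
\end{thrm}

\textbf{Proof.}
By Lemma \ref{lem:joint}, the angles at the ends and dampers alternate between $0$ and $\pi/2$. So $\theta_i \equiv \pi/2$ modulo $\pi$ and $\Psi_i = \chi$ for all $i$, which gives
\[
 Q + \pi\Z^n = \{ h : \dist(h_i,\pi\Z) \geq \pi/2 - \chi \text{ for all } i \}.
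\]
This set misses $V(\ell)$ if and only if $\pi\ML(\ell) < \pi/2 - \chi$. For every $\ell$ there are alternating chains whose steps are in general position, for instance piecewise constant ones with $\rho\,EI = 1$. The first statement therefore follows from Theorem \ref{thm:box}(2) and (3). The others follow from the definition of $\delta_n$ and the bound on $\ML(1,2,\ldots,n)$. \qed

\medskip
The conjecture is known for $n \leq 6$, see \cite{BS} and the references there. Computer-assisted proofs for $7 \leq n \leq 14$ are given in \cite{Rosenfeld}, \cite{Trak}, \cite{ST} and \cite{Allikvere}. For these $n$, the threshold is therefore $\frac\pi2 \cdot \frac{n-1}{n+1}$.

\section{Conclusion}
\label{sec:concl}

Exponential stabilisation from one end extends from homogeneous beams to inhomogeneous chains with monotone jumps \cite{Augner}. We have shown that stabilisation by one interior scalar damper does not. For rationally independent optical lengths, the positions which give essential exponential stability are described exactly by \eqref{eq:one}. They exist if and only if the total step angle is less than $\pi/2$. Neither monotonicity, nor uniform closeness to a homogeneous beam, nor a strictly passive dynamic controller removes this obstruction.

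Our criterion leaves finitely many modes undecided, and we excluded undamped ones only in special cases such as Theorem \ref{thm:three} and Proposition \ref{prop:two}. We have not treated joints with two damping channels, or the non-uniform decay rates which remain when the criterion fails.

\begin{thebibliography}{99}

\bibitem{Allikvere} J.~Allikvere, Fourteen and fifteen lonely runners. arXiv:2609.02604 (2026).

\bibitem{Ammari} K.~Ammari, Asymptotic behavior of coupled Euler-Bernoulli beams with dissipative joint. \emph{ESAIM Proc.} \textbf{8} (2000) 1--12.

\bibitem{AT} K.~Ammari and M.~Tucsnak, Stabilization of Bernoulli-Euler beams by means of a pointwise feedback force. \emph{SIAM J. Control Optim.} \textbf{39} (2000) 1160--1181.

\bibitem{Augner} B.~Augner, Uniform exponential stabilisation of serially connected inhomogeneous Euler-Bernoulli beams. \emph{ESAIM Control Optim. Calc. Var.} \textbf{26} (2020) 110; arXiv:1810.10269.

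\bibitem{AH} C.E.~Avellar and J.K.~Hale, On the zeros of exponential polynomials. \emph{J. Math. Anal. Appl.} \textbf{73} (1980) 434--452.

\bibitem{BS} J.~Barajas and O.~Serra, The lonely runner with seven runners. \emph{Electron. J. Combin.} \textbf{15} (2008) R48.

\bibitem{BG} F.~Barra and P.~Gaspard, On the level spacing distribution in quantum graphs. \emph{J. Stat. Phys.} \textbf{101} (2000) 283--319.

\bibitem{CDKP} G.~Chen, M.C.~Delfour, A.M.~Krall and G.~Payre, Modeling, stabilization and control of serially connected beams. \emph{SIAM J. Control Optim.} \textbf{25} (1987) 526--546.

\bibitem{CKRWWC} G.~Chen, S.G.~Krantz, D.L.~Russell, C.E.~Wayne, H.H.~West and M.P.~Coleman, Analysis, designs, and behavior of dissipative joints for coupled beams. \emph{SIAM J. Appl. Math.} \textbf{49} (1989) 1665--1693.

\bibitem{CHP} L.~Cremer, M.~Heckl and B.A.T.~Petersson, \emph{Structure-Borne Sound}, 3rd edition. Springer (2005).

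\bibitem{Cusick} T.W.~Cusick, View-obstruction problems. \emph{Aequationes Math.} \textbf{9} (1973) 165--170.

\bibitem{Engel} K.-J.~Engel, Generator property and stability for generalized difference operators. \emph{J. Evol. Equ.} \textbf{13} (2013) 311--334.

\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer (2000).

\bibitem{GuoChan} B.-Z.~Guo and K.Y.~Chan, Riesz basis generation, eigenvalues distribution, and exponential stability for a Euler-Bernoulli beam with joint feedback control. \emph{Rev. Mat. Complut.} \textbf{14} (2001) 205--229.

\bibitem{KW} H.~Kuettler and M.~Waurick, Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities. arXiv:2610.41326 (2026).

\bibitem{Naimark} M.A.~Naimark, \emph{Linear Differential Operators, Part I}. Ungar (1967).

\bibitem{Rebarber} R.~Rebarber, Exponential stability of coupled beams with dissipative joints: a frequency domain approach. \emph{SIAM J. Control Optim.} \textbf{33} (1995) 1--28.

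\bibitem{Rosenfeld} M.~Rosenfeld, The lonely runner conjecture holds for eight runners. arXiv:2509.14111 (2025).

\bibitem{ST} T.~Sungkawichai and T.~Trakulthongchai, Eleven, twelve, and thirteen lonely runners. arXiv:2604.23906 (2026).

\bibitem{Trak} T.~Trakulthongchai, Nine and ten lonely runners. arXiv:2511.22427 (2025).

\bibitem{TW} S.~Trostorff and M.~Waurick, Characterisation for exponential stability of port-Hamiltonian systems. arXiv:2201.10367 (2022).

\bibitem{Wills} J.M.~Wills, Zwei S\"atze \"uber inhomogene diophantische Approximation von Irrationalzahlen. \emph{Monatsh. Math.} \textbf{71} (1967) 263--269.

\end{thebibliography}

\end{document}
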